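# Sinkhorn Divergence Gradient Flow with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on the Sinkhorn divergence between a cloud of $N$ particles in $\mathbb R^d$ and a target distribution. The objective is non-convex and no noise is added. We show that randomly initialized particles converge almost surely, and we bound the Wasserstein error of their limit. For every compactly supported target, the squared error at regularization $\varepsilon$ is $O(\varepsilon+N^{-1}\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$. There are local minima that attain the second term up to logarithms. If the target has a density bounded above and below on a convex body, the squared error is $O(\varepsilon+N^{-2/d})$, which is the optimal quantization rate whenever $\varepsilon\le N^{-2/d}$. For these targets, we also show that every local minimum of the unregularized Wasserstein loss is within a constant factor of the global minimum.

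## 1 Introduction

We consider the problem of approximating a distribution $\mu$ by $N$ equally weighted particles, whose positions are found by gradient descent on an optimal transport loss. Our loss is the Sinkhorn divergence [7, 8], a debiased form of the entropic transport cost. It is smooth in the positions of the particles, but it is not convex. We ask how close to $\mu$ the particles end up.

This question arises in two areas of machine learning. The first is generative modeling, where the Sinkhorn gradient has recently been related to the velocity field of drifting models [9, 11]. Existing convergence results concern the population flow, which has infinitely many particles. That flow is well posed [4], and it converges between non-degenerate Gaussians [10]. Feng [6] bounds its long-time Wasserstein error for compactly supported targets and absolutely continuous initial laws. None of these convergence results applies to a point cloud, where each particle alters the transport plan that drives it. Finite-particle rates are available for kernel drifting fields [2], under regularity conditions along the trajectory.

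The second area is quantization. For a regular target, the best cloud has squared Wasserstein error of order $N^{-2/d}$. Mérigot, Santambrogio and Sarrazin [13] observed that descent methods find good clouds, although the unregularized loss has critical points with error of order one. They proved that one Lloyd step from points at mutual distance at least $s$ gives squared error $O(s^{1-d}/N)$. In a bounded region this is at best $N^{-1/d}$, the square root of the optimal value.

Our main contribution is a global guarantee for the finite particle system, with no assumption on its trajectory. Section 2 describes the flow and its time discretization. Section 3 bounds the error of all second-order critical points. For arbitrary targets, the number of particles needed to exclude local minima with error of order one is $\varepsilon^{-(d-1)/2}$, up to logarithms. For regular targets we obtain the optimal rate $N^{-2/d}$, however small $\varepsilon$ is. Section 4 shows that randomly initialized particles converge to such points, and gives a bound in finite time.

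Our analysis starts from an observation of Rose [16]: coincident cluster centers split once the variance of their cluster exceeds the temperature. The difficulty is to obtain a similar statement for distinct particles. We reduce this to a Shtarkov integral [17], which we estimate through the Minty parametrization [14], a tool applied to entropic transport in [5]. To pass from the landscape to the dynamics, we use a pathwise form of the joint entropy method of Banerjee, Balasubramanian and Ghosal [3].

## 2 Gradient flow of the Sinkhorn divergence on point clouds

### 2.1 Construction of the particle flow

Throughout, $\mu$ is supported in the closed unit ball, $N\ge2$ and $0<\varepsilon\le1/d$. This is Assumption (A) of Appendix B. Appendix A collects the standard results that we use.

**Sinkhorn divergence.** The entropic transport cost is
$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\alpha\otimes\beta).$$
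For $x=(x_1,\dots,x_N)$, let $\nu_x=\frac1N\sum_i\delta_{x_i}$ and $\|x\|^2=\frac1N\sum_i|x_i|^2$. Our objective is
$$\mathcal F(x)=\mathrm{OT}_\varepsilon(\nu_x,\mu)-\tfrac\theta2\mathrm{OT}_\varepsilon(\nu_x,\nu_x)-\tfrac\theta2\mathrm{OT}_\varepsilon(\mu,\mu),\qquad\theta\in\{0,1\}.$$
The choice $\theta=1$ gives the Sinkhorn divergence, and $\theta=0$ gives the entropic cost. Results hold for both unless stated otherwise.

By duality, $\mathrm{OT}_\varepsilon(\nu_x,\mu)=\frac12\|x\|^2+\frac12\int|y|^2d\mu-\Gamma(x)$, where
$$\Gamma(x)=\min_{\phi\in\mathbb R^N}\ \frac1N\sum_i\phi_i+\varepsilon\int\log\Big(\frac1N\sum_ie^{(x_i\cdot y-\phi_i)/\varepsilon}\Big)d\mu(y).\tag{1}$$
At the minimizer, let $p_i(y)$ be proportional to $e^{(x_i\cdot y-\phi_i)/\varepsilon}$, with $\sum_ip_i(y)=1$. Draw $Y\sim\mu$, and then a label $I$ with probabilities $p_i(Y)$. The label is uniform, and $(x_I,Y)$ follows the optimal plan. We set
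$$b_i=\mathbb E[Y\mid I=i],\qquad B=\|x-b\|^2,\qquad T=\mathbb E|x_I-Y|^2\ \ge\ W_2^2(\nu_x,\mu).$$
Let $\tilde b_i$ be the corresponding conditional mean for the plan from $\nu_x$ to itself.

**Gradient flow.** The particles evolve according to
$$\dot x=-N\nabla\mathcal F(x).\tag{2}$$
We write $G=\|N\nabla\mathcal F\|^2$ and $H=N\nabla^2\mathcal F$. A configuration is a *second-order critical point* if $G=0$ and $H\succeq0$. Every local minimizer is one.

The function $\Gamma$ is convex, so its curvature destabilizes equilibria. We measure this curvature by
$$\kappa=\operatorname{tr}\nabla^2\Gamma,\qquad k_i=\lambda_{\max}\big(N\nabla^2_{x_ix_i}\Gamma\big),\qquad \bar k^2=\frac1N\sum_ik_i^2 .$$

**Proposition 1.** *The function $\mathcal F$ is real analytic, and*
$$N\nabla_{x_i}\mathcal F=x_i-b_i-\theta(x_i-\tilde b_i),\qquad\|x-\tilde b\|^2\le\varepsilon d .$$
*With $L=1+1/\varepsilon+4\log N$ and $H_+$ the positive part of $H$,*
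$$\|H\|_{\rm op}\le L,\qquad\operatorname{tr}H\le N(2d-\kappa),\qquad\operatorname{tr}H_+\le2Nd .$$
*At a second-order critical point, $B\le\varepsilon d$, $\kappa\le2d$ and $\bar k\le C_d$.*

The proof is given in Appendix C.1.

### 2.2 Euler scheme

Gradient descent with step size $0<\gamma\le1/(2L)$ is the recursion
$$x(t+\gamma)=x(t)-\gamma N\nabla\mathcal F(x(t)).\tag{3}$$
We treat (2) and (3) together. For (3), times belong to $\gamma\mathbb N$, and $\int_0^t\kappa$ means $\gamma\sum_{n<t/\gamma}\kappa(x(n\gamma))$.

**Proposition 2.** *Along (2), $\dot{\mathcal F}=-G$. Each step of (3) decreases $\mathcal F$ by at least $\gamma G/2$. In both cases $\|x(t)\|\le\max(2,\|x(0)\|)$. The map $x(0)\mapsto x(t)$ is a diffeomorphism, and its Jacobian determinant satisfies*
$$\log J_t\ge\frac N2\int_0^t(\kappa-6d).$$

Proposition 2 is proved in Appendix C.2. Volumes expand wherever $\kappa$ is large, while trajectories stay bounded. A typical trajectory therefore spends little time in such regions. We show next that the error is small wherever $\kappa$ and $G$ are controlled.

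## 3 Equilibria of the particle flow

### 3.1 A barrier for arbitrary targets

Define
$$\lambda=\log\frac{16}\varepsilon,\qquad\delta=\frac{10^3\,d\,\lambda}N\Big(\frac{16}\varepsilon\Big)^{(d-1)/2}.$$

**Proposition 3.** *Every configuration satisfies*
$$T\le2B+\varepsilon\kappa+\delta,\qquad W_1(\nu_x,\mu)\le(1+\sqrt2)\sqrt B+\sqrt{2\varepsilon\kappa}+\delta .$$

Since $B\le2G+2\varepsilon d$, this is a Łojasiewicz inequality with a curvature term and an additive barrier. To prove it, we draw two target points served by the same particle. Their squared distance contributes to $\varepsilon\kappa$ unless the pair identifies that particle. The term $\delta$ bounds the contribution of the identifying pairs. Details are in Appendix D.1.

Combining Propositions 1 and 3 gives our first main result.

**Theorem 4.** *Every second-order critical point satisfies*
$$W_2^2(\nu_x,\mu)\le4\varepsilon d+\delta,\qquad W_1(\nu_x,\mu)\le5\sqrt{\varepsilon d}+\delta .$$

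The target may be singular or have disconnected support. The choice $\varepsilon=(\log N/N)^{2/d}$ gives $W_1\le C_d(\log N/N)^{1/d}$. This is optimal up to the logarithm, because every $N$-point measure is at $W_1$ distance at least $cN^{-1/d}$ from a bounded density. The choice $\varepsilon=(\log N/N)^{2/(d+1)}$ gives $W_2^2\le C_d(\log N/N)^{2/(d+1)}$. The next result explains the exponent $d+1$.

**Proposition 5.** *Let $d\ge2$ and $s^2=C_d\,\varepsilon\log(N/\varepsilon)$, with $C_d$ sufficiently large.*

*(i) For every even $n$ with $2\le n\le N$ and $n<(s\sqrt d)^{1-d}$, there are a target and a local minimizer of $\mathcal F$ with $W_1\ge n/(4N)$ and $W_2^2\ge n/(16N)$. Another configuration has $W_2^2\le s^2n/(4N)$.*

*(ii) For $\theta=0$, there are a target and a local minimizer with $W_2^2=\varepsilon d/4$.*

The constructions are in Appendix D.2. By (i), the term $\delta$ cannot be improved beyond logarithmic factors in the range where it is below one. For $\theta=0$, both terms of the $W_2$ bound are necessary. In that case no choice of $\varepsilon$ improves the exponent $2/(d+1)$ for all local minima of all targets.

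### 3.2 A condition for the optimal rate

The bad minima in Proposition 5(i) rely on gaps in the target. We now impose Assumption (B): $\mu$ has a density bounded above and below on a convex body. Constants $C$ in this subsection depend only on that body and those bounds.

**Proposition 6.** *Under (B), every configuration satisfies*
$$T\le C\big(B+\varepsilon\bar k+(1+\bar k^2)N^{-2/d}\big).$$

The proof, in Appendix D.3, examines the region served by one particle. If the region is shared with other particles, curvature limits its diameter to order $\sqrt\varepsilon$. Otherwise it has volume of order $1/N$, and curvature prevents it from being long and thin.

**Theorem 7.** *Under (B):*

*(i) Every second-order critical point of $\mathcal F$ satisfies $W_2^2(\nu_x,\mu)\le C(\varepsilon+N^{-2/d})$.*

*(ii) Every local minimizer of $x\mapsto W_2^2(\nu_x,\mu)$ satisfies $W_2^2(\nu_x,\mu)\le CN^{-2/d}$.*

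Part (i) follows from Propositions 1 and 6. Part (ii) follows by letting $\varepsilon\to0$; see Appendix D.4. Under (B), all configurations have $W_2^2\ge cN^{-2/d}$. Hence (ii), and (i) for $\varepsilon\le N^{-2/d}$, are optimal up to a constant factor.

## 4 Convergence from a random initialization

**Theorem 8.** *Suppose that the law of $x(0)$ has a density on $\mathbb R^{Nd}$. Almost surely, (2) and (3) converge to a second-order critical point. The limit satisfies the bounds of Theorem 4, and under (B) it satisfies $W_2^2\le C(\varepsilon+N^{-2/d})$.*

In particular, for regular targets, gradient descent with any $\varepsilon\le N^{-2/d}$ attains the optimal quantization rate. The proof is in Appendix E.1. We can also bound the time needed to reach the barrier of Section 3.1, at the price of one logarithm.

**Theorem 9.** *Let the initial particles be independent and uniform on a ball of radius $\rho$ contained in $\{|y|\le2\}$. With probability at least $1-e^{-Nd}$, the trajectory of (2) or (3) satisfies*
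$$W_2^2(\nu_{x(t)},\mu)\le\varepsilon d\Big(17\lambda+\log\frac{12}\rho\Big)+\delta\qquad\text{for all }t\ge4\lambda .$$

Theorem 9 is proved in Appendix E.2. With $\gamma=1/(2L)$, it requires $O((\varepsilon^{-1}+\log N)\lambda)$ iterations. This count involves no log-concavity or mixing property of the target.

## 5 Conclusion

We have bounded the error of Sinkhorn descent with finitely many particles, in every dimension and for every compactly supported target, and obtained the optimal rate for regular targets.

Several questions remain. Our results use exact gradients. The optimal rate is proved for the limit, while the finite-time bound has the weaker general rate. We have shown that the term of order $\varepsilon$ is necessary only for $\theta=0$. We also do not know whether a random initialization is unlikely to reach minima such as those of Proposition 5(i).

---

Appendices A and B give background and assumptions. Appendix C proves the results of Section 2, Appendix D those of Section 3, and Appendix E those of Section 4.

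## A Mathematical background

We write $\mathbb B(y,r)$ for a closed ball, $\omega_d$ for the volume of the unit ball (with $\omega_0=1$), and $|K|$ for the volume of a set $K$.

**Entropic duality** [7, 15]. For compactly supported measures,
$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\max_{f,g}\int f\,d\alpha+\int g\,d\beta-\varepsilon\Big(\iint e^{(f(x)+g(y)-|x-y|^2/2)/\varepsilon}\,d\alpha\,d\beta-1\Big).\tag{4}$$
At a maximizer, the exponential is the density of the optimal plan. If $\alpha=\beta$, one may take $f=g$. Maximizing over $g$ gives (1).

**Partial minimization.** Suppose that $\Phi(x,\phi)$ is analytic, convex in $\phi$, and has a non-degenerate minimizer in $\phi$. By the implicit function theorem, $\min_\phi\Phi$ is analytic. Its Hessian in direction $\xi$ is $\min_\psi\nabla^2\Phi[(\xi,\psi)]$, where $M[\xi]=\xi^\top M\xi$.

**Analytic descent** [1]. A bounded gradient flow trajectory of an analytic function converges to a critical point. So does a bounded gradient descent sequence with constant step, provided each step decreases the function by a fixed positive multiple of its squared gradient norm.

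**Unstable fixed points** [12]. Let $S$ be a $C^1$ diffeomorphism. The points whose iterates converge to a fixed point where $DS$ has an eigenvalue of modulus greater than one form a null set.

**Convexity and maximal functions.** By John's theorem, a convex body of inradius $r$ lies in a slab of width $2dr$. If $v$ is smooth and convex on $[-c,1+c]$, with oscillation at most $O$, then comparison with secants gives
$$\int_0^1v''\le2O/c.\tag{5}$$
The Hardy–Littlewood maximal function $Mf(y)$ is the supremum of the averages of $|f|$ over balls centered at $y$. It satisfies $\|Mf\|_{L^2}\le C_d\|f\|_{L^2}$.

## B Main assumptions

**(A)** The target $\mu$ is supported in $\mathbb B(0,1)$, $N\ge2$, and $0<\varepsilon\le1/d$. This is assumed everywhere. Other compact supports are covered by rescaling.

**(B)** The target is supported on a convex body $\Omega\subset\mathbb B(0,1)$, and has a density on $\Omega$ with values in $[c_0,1/c_0]$ for some $c_0>0$.

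## C Construction of the particle flow

### C.1 Proof of Proposition 1

**The target term.** The second derivative of the objective in (1), in direction $(\xi,\psi)$, is $\varepsilon^{-1}\mathbb E\operatorname{Var}(\xi_I\cdot Y-\psi_I\mid Y)$. All the $p_i$ are positive, so the minimizer is non-degenerate on $\{\sum_i\phi_i=0\}$. Thus $\Gamma$ is analytic, $N\nabla_{x_i}\Gamma=b_i$, and
$$\nabla^2\Gamma[\xi]=\frac1\varepsilon\min_\psi\mathbb E\operatorname{Var}(\xi_I\cdot Y-\psi_I\mid Y).\tag{6}$$
Taking $\psi=0$ gives $0\preceq N\nabla^2\Gamma\preceq\mathrm{Id}/\varepsilon$.

**The self-transport term.** By (4),
$$\mathcal E(x):=\tfrac12\mathrm{OT}_\varepsilon(\nu_x,\nu_x)=\max_f\ \frac1N\sum_if_i-\frac\varepsilon{2N}\sum_{i,j}P_{ij}+\frac\varepsilon2,\qquad P_{ij}=\frac1Ne^{(f_i+f_j-|x_i-x_j|^2/2)/\varepsilon}.$$
The terms with $i=j$ make the maximizer non-degenerate. At the maximizer, $P$ is symmetric and stochastic, $\tilde b_i=\sum_jP_{ij}x_j$, and $N\nabla_{x_i}\mathcal E=x_i-\tilde b_i$.

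Write $P_{ij}=\alpha_i\alpha_jK_\varepsilon(x_i-x_j)$, where $K_\varepsilon(z)=e^{-|z|^2/(2\varepsilon)}$ and $\alpha_i^2=P_{ii}\le1$. Set $\sigma_i^2=\sum_jP_{ij}|x_i-x_j|^2$. Then
$$\frac1N\sum_i\sigma_i^2\le\varepsilon d,\qquad\frac1N\sum_ie^{\sigma_i^2/(4\varepsilon)}\le2^{d/2},\qquad\sigma_i^2\le2\varepsilon\log N.\tag{7}$$
For the first bound, $(\varepsilon d-|z|^2)K_\varepsilon=-\varepsilon^2\Delta K_\varepsilon$ has a non-negative Fourier transform, so its quadratic form at $\alpha$ is non-negative. For the second, apply the same argument to $2^{d/2}K_\varepsilon-K_{2\varepsilon}$, and then Jensen's inequality. For the third, Jensen's inequality gives $e^{\sigma_i^2/(2\varepsilon)}\le\sum_j\alpha_i\alpha_j\le N$. The first bound implies $\|x-\tilde b\|^2\le\varepsilon d$.

With $\zeta_{ij}=(x_i-x_j)\cdot(\xi_i-\xi_j)$, partial maximization gives
$$N\nabla^2\mathcal E[\xi]=\frac12\sum_{i,j}P_{ij}|\xi_i-\xi_j|^2-\frac1{2\varepsilon}\min_\psi\sum_{i,j}P_{ij}(\zeta_{ij}-\psi_i-\psi_j)^2 .$$
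Hence $-Q\preceq N\nabla^2\mathcal E\preceq2\,\mathrm{Id}$, where $Q[\xi]=\frac1{2\varepsilon}\sum_{i,j}P_{ij}\zeta_{ij}^2$. The $i$th diagonal block of $Q$ has trace $\sigma_i^2/\varepsilon$, and $Q[\xi]\le\frac2\varepsilon\sum_i\sigma_i^2|\xi_i|^2$. By (7), $\operatorname{tr}Q\le Nd$ and $Q\preceq4\log N\cdot\mathrm{Id}$.

**Conclusion.** Since $H=\mathrm{Id}-N\nabla^2\Gamma-\theta N\nabla^2\mathcal E$,
$$-(1+1/\varepsilon)\,\mathrm{Id}\preceq H\preceq\mathrm{Id}+Q-N\nabla^2\Gamma\preceq\mathrm{Id}+Q .$$
This gives the three bounds on $H$. If $G=0$, then $B\le\|x-\tilde b\|^2\le\varepsilon d$. If $H\succeq0$, then $\kappa\le2d$ and $k_i\le1+\sigma_i^2/\varepsilon$. The second bound in (7) then gives $\bar k\le C_d$. ∎

### C.2 Proof of Proposition 2

The descent and diffeomorphism statements follow from $\|H\|_{\rm op}\le L$ and $\gamma L\le1/2$. The velocity is $-x+b+\theta(x-\tilde b)$, and $\|b+\theta(x-\tilde b)\|\le1+\sqrt{\varepsilon d}\le2$. This bounds $\|x(t)\|$.

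For (2), Liouville's formula gives $\log J_t=-\int_0^t\operatorname{tr}H\ge N\int_0^t(\kappa-2d)$. The claim follows because $\kappa\ge0$.

For (3), use $\log(1-a)\ge-a-a^2\ge-a/2-a_+$ for $|a|\le1/2$. It gives
$$\log\det(\mathrm{Id}-\gamma H)\ge-\frac\gamma2\operatorname{tr}H-\gamma\operatorname{tr}H_+\ge\frac{\gamma N}2(\kappa-6d).$$
Summing over the steps concludes the proof. ∎

## D Equilibria of the particle flow

### D.1 Arbitrary targets

Let $Y'$ be a copy of $Y$ that is conditionally independent of $Y$ given $I$. Let $r_i=\mathbb P(I=i\mid Y,Y')$.

**Lemma 10.** $\ \varepsilon\kappa\ge\frac12\mathbb E\big[|Y-Y'|^2(1-r_I)\big]$.

*Proof.* Fix $\xi$, and let $\psi$ be optimal in (6). Put $h(Y)=\mathbb E[\xi_I\cdot Y-\psi_I\mid Y]$ and $Z=\xi_I\cdot Y-\psi_I-h(Y)$. Define $Z'$ in the same way from $Y'$. Then
$$\varepsilon\nabla^2\Gamma[\xi]=\mathbb EZ^2\ge\mathbb E\operatorname{Var}(Z\mid I)=\tfrac12\mathbb E(Z-Z')^2\ge\tfrac12\mathbb E\operatorname{Var}\big(\xi_I\cdot(Y-Y')\mid Y,Y'\big).$$
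Sum over the coordinate vectors $\xi$ of $\mathbb R^{Nd}$. The right side becomes $\frac12\mathbb E[|Y-Y'|^2\sum_ir_i(1-r_i)]$, which is the stated quantity. ∎

The conditional laws of $Y$ belong to an exponential family. Set
$$m(dy)=\frac{\mu(dy)}{\frac1N\sum_je^{(x_j\cdot y-\phi_j)/\varepsilon}},\qquad u(a)=\varepsilon\log\int e^{a\cdot y/\varepsilon}dm(y),\qquad q_a(y)=e^{(a\cdot y-u(a))/\varepsilon}.$$
The function $u$ is convex, each $q_a$ is a probability density with respect to $m$, and the law of $Y$ given $I=i$ is $q_{x_i}m$.

**Lemma 11.** $\displaystyle\iint|y-y'|\sup_{|a|\le2}q_a(y)q_a(y')\,dm(y)\,dm(y')\le N\delta .$

*Proof.* Define
$$u^*(y)=\max_{|a|\le2}\,(a\cdot y-u(a)),\qquad D(a,y)=u(a)+u^*(y)-a\cdot y .$$
For $|a|\le2$, we have $D(a,y)\ge0$ and $q_a(y)=e^{(u^*(y)-D(a,y))/\varepsilon}$. Let $A(z)$ minimize $u(a)+|a-z|^2/2$ over $|a|\le2$. Its optimality condition is $D(A(z),z-A(z))=0$.

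Fix $|\bar y|\le1$, and choose $|\hat a|\le2$ with $D(\hat a,\bar y)=0$. For $z=\hat a+\bar y+v$ and $a=A(z)$, expanding the definitions gives
$$D(a,\bar y)+D(\hat a,z-a)=(a-\hat a)\cdot(z-a-\bar y).$$
Therefore
$$D(a,\bar y)\le(a-\hat a)\cdot v-|a-\hat a|^2.\tag{8}$$

*One observation.* If $|v|\le\sqrt\varepsilon$, then $|z|\le4$, and (8) gives $D(a,\bar y)\le\varepsilon/4$. Averaging over such $v$,
$$e^{u^*(\bar y)/\varepsilon}\le\frac{e^{1/4}}{\omega_d\varepsilon^{d/2}}\int_{|z|\le4}q_{A(z)}(\bar y)\,dz .$$
Thus $\int e^{u^*/\varepsilon}dm\le e^{1/4}(16/\varepsilon)^{d/2}$. By Jensen's inequality, for every $|a|\le2$,
$$\int D(a,y)q_a(y)\,dm(y)\le\varepsilon\log\int e^{u^*/\varepsilon}dm\le\varepsilon d\lambda.\tag{9}$$

*Two observations.* Let $y=\bar y+h$ and $y'=\bar y-h$ be distinct points of the unit ball. Set $\Delta=u^*(y)+u^*(y')-2u^*(\bar y)\ge0$. For $|a|\le2$,
$$D(a,y)+D(a,y')=\Delta+2D(a,\bar y).\tag{10}$$
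Moreover,
$$2(a-\hat a)\cdot h=[D(a,y')-D(a,y)]-[D(\hat a,y')-D(\hat a,y)].$$
Since $D\ge0$, (10) gives $|(a-\hat a)\cdot h|\le\Delta+D(a,\bar y)$.

Now let $v=\tau h+\zeta$ range over the cylinder defined by
$$\zeta\perp h,\qquad|\zeta|\le\sqrt\varepsilon,\qquad|\tau|\le\frac\varepsilon{2(\varepsilon+\Delta)}.$$
Again $|z|\le4$. With $a=A(z)$, inequality (8) yields
$$D(a,\bar y)\le|\tau|\big(\Delta+D(a,\bar y)\big)+\varepsilon/4,$$
so $D(a,\bar y)\le3\varepsilon/2$. Because $q_a(y)q_a(y')=q_a(\bar y)^2$, this product is at least $e^{-3}$ times its supremum throughout the cylinder. The volume of the cylinder is
$$\frac{|y-y'|\,\omega_{d-1}\varepsilon^{(d-1)/2}}{2(1+\Delta/\varepsilon)}.$$
Average over the cylinder, and bound $\Delta$ using (10). We obtain
$$|y-y'|\sup_{|a|\le2}q_a(y)q_a(y')\le\frac{2e^3}{\omega_{d-1}\varepsilon^{(d-1)/2}}\int_{|z|\le4}\Big(1+\frac{D(A(z),y)+D(A(z),y')}\varepsilon\Big)q_{A(z)}(y)q_{A(z)}(y')\,dz .$$
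Integrate against $m\otimes m$, using (9) and $\omega_d\le2\omega_{d-1}$. The result is at most
$$16e^3(1+2d\lambda)(16/\varepsilon)^{(d-1)/2}\le N\delta. \qquad ∎$$

*Proof of Proposition 3.* The triple $(I,Y,Y')$ has density $N^{-1}q_{x_i}(y)q_{x_i}(y')$, and $\sum_ir_i=1$. Lemma 11 therefore gives
$$\mathbb E\big[|Y-Y'|\,r_I\,\mathbf 1_{|x_I|\le2}\big]\le\delta .$$
For a label with $|x_i|>2$, we instead use
$$\tfrac12\mathbb E[|Y-Y'|^2\mid I=i]\le1\le|x_i-b_i|^2 .$$
Since $|Y-Y'|\le2$, these two bounds and Lemma 10 imply
$$\tfrac12\mathbb E|Y-Y'|^2\le\varepsilon\kappa+\delta+B,\qquad\mathbb E|Y-Y'|\le\sqrt{2\varepsilon\kappa}+\delta+\sqrt{2B}.$$
Finally, $T=B+\frac12\mathbb E|Y-Y'|^2$ and $W_1\le\mathbb E|x_I-Y|\le\sqrt B+\mathbb E|Y-Y'|$. ∎

### D.2 Proof of Proposition 5

**Part (i).** The hypothesis forces $s<1$, and hence $\varepsilon\le1/4$ when $C_d$ is large. Let $\mathbf e$ be a unit vector. The set $\mathbf e^\perp\cap\mathbb B(0,1/2)$ contains a cubic grid of spacing $s$ with at least $(s\sqrt d)^{1-d}$ points. Choose distinct grid points $z_0,\dots,z_n$, with consecutive points adjacent, and set
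$$\mu=\frac1{2N}\sum_{l=1}^n\big(\delta_{z_l+\mathbf e/2}+\delta_{z_l-\mathbf e/2}\big)+\Big(1-\frac nN\Big)\delta_{z_0}.$$
Pair adjacent atoms at the same height, place one particle at the midpoint of each pair, and place the remaining particles at $z_0$. This gives $W_2^2\le s^2n/(4N)$.

To find a bad minimum, put $l(i)=i$ for $i\le n$ and $l(i)=0$ otherwise. Let
$$U=\{x:|x_i-z_{l(i)}|\le\varepsilon\text{ for all }i\}.$$
On $U$, target mass $n/N$ lies at distance at least $1/4$ from every particle. It therefore suffices to show that $\mathcal F$ attains its minimum over $U$ in the interior.

*Reduction to blocks.* Group the particles and atoms into blocks according to $l$, omitting block $0$ if $n=N$. Define $\mathcal F^{\rm b}$ by restricting the plans in the first two terms of $\mathcal F$ to stay within blocks. Restricting a plan can only increase its optimal cost. For the converse, we insert the optimal block potentials in (4).

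For the target term, these potentials can be chosen as follows:

- On block $l\ge1$, take $f_l=0$ and $g(y)=\frac12|x_l-y|^2+\varepsilon\log N$.
- On block $0$, take $f_i=\frac12|x_i-z_0|^2$ and $g(z_0)=\varepsilon\log\frac N{N-n}$.

For the self-transport term, the symmetric block potentials satisfy $f_i\le\frac\varepsilon2\log N$, because $P_{ii}\le1$.

If the atom $y$ belongs to block $l$, then $|z_{l'}-y|^2=|z_{l'}-z_l|^2+|z_l-y|^2$. Thus, in both terms, the exponential in (4) is at most $CNe^{-s^2/(2\varepsilon)}$ between different blocks. Within blocks its total integral is one. Hence
$$|\mathcal F-\mathcal F^{\rm b}|\le C\varepsilon Ne^{-s^2/(2\varepsilon)}\quad\text{on }U.\tag{11}$$

*The block objective.* Let $\nu'$ be the empirical law of the particles of block $0$, with mean $\bar x$ and covariance $\Sigma$. Up to an additive constant,
$$\mathcal F^{\rm b}=\frac1{2N}\sum_{i\le n}|x_i-z_i|^2+\frac{N-n}{2N}\Big(|\bar x-z_0|^2+\operatorname{tr}\Sigma-\theta\,\mathrm{OT}_\varepsilon(\nu',\nu')\Big).$$
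Test the last term on the plan with density $1+(a-\bar x)\cdot(a'-\bar x)$ with respect to $\nu'\otimes\nu'$. Using $\mathrm{KL}\le\chi^2$ gives
$$\mathrm{OT}_\varepsilon(\nu',\nu')\le\operatorname{tr}\Sigma-(1-\varepsilon)\|\Sigma\|_F^2 .$$
The parenthesis is therefore at least $c_d(|\bar x-z_0|^2+\operatorname{tr}\Sigma)^2$, and it vanishes at the center of $U$. It follows that on $\partial U$, the function $\mathcal F^{\rm b}$ exceeds its value at the center by at least $c_d\varepsilon^4/N^3$. For large $C_d$, this is more than twice the error in (11), which proves (i).

**Part (ii).** Let $\mu$ be uniform on $\{\pm\sqrt\varepsilon/2\}^d$, and take $x=0$. Then $b_i=0$, so $x$ is critical. Taking $\psi=0$ in (6) gives $N\nabla^2\Gamma\preceq\mathrm{Id}/4$. Thus $x$ is a strict local minimizer, and $W_2^2=\varepsilon d/4$. ∎

### D.3 Regular targets

In this subsection, $c$ and $C$ denote positive constants that depend only on $\Omega$ and $c_0$.

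Let $\bar x(y)=\sum_jp_j(y)x_j$, and let $\mathcal M$ be the maximal function of $|\bar x(y)-y|\mathbf 1_\Omega(y)$. Jensen's inequality and (B) give
$$\int\mathcal M^2\,dy\le CT.\tag{12}$$

Fix a label $i$. Let $p=\max_\Omega p_i$, attained at $y_0$, and define
$$v=\varepsilon\log(p/p_i),\qquad K_i=\{y\in\Omega:p_i(y)\ge p/2\},\qquad\ell_i=\operatorname{diam}K_i .$$
We have $\nabla v=\bar x-x_i$ and $\nabla^2v(y)=\varepsilon^{-1}\operatorname{Cov}(x_I\mid Y=y)$. Thus $v$ is convex and $K_i$ is a convex body.

For $t\ge1$, convexity shows that $\{y\in\Omega:p_i\ge2^{-t}p\}$ is contained in $y_0+t(K_i-y_0)$. Summing over these level sets, and using $\int p_i\,d\mu=1/N$, gives
$$c\le Np|K_i|\le C,\qquad\mathbb E[|Y-y_0|^2\mid I=i]\le C\ell_i^2.\tag{13}$$

**Lemma 12.** *With $R_i=\ell_i+|x_i-b_i|+\inf_{K_i}\mathcal M$,*
$$\ell_i^2\le Ck_i\big(\varepsilon+N^{-1/d}R_i\big)+CN^{-2/d}.$$

*Proof.* Write $K=K_i$ and $\ell=\ell_i$. Choose a diameter of $K$, with unit direction $\mathbf e$ and midpoint $y_1$. Choose also a largest inscribed ball $\mathbb B(y_2,r)$. The set $K'=(K+y_1+y_2)/3$ has volume $3^{-d}|K|$, and
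$$\mathbb B(y+t\mathbf e,r/3)\subset K\qquad\text{for }y\in K',\ |t|\le\ell/6.\tag{14}$$

In (6), take $\xi_i=\mathbf e$ and $\xi_j=0$ for $j\ne i$, and let $\psi$ be optimal. Set
$$a_j(y)=\xi_j\cdot y-\psi_j,\qquad E(y)=\varepsilon^{-1}\operatorname{Var}(a_I(y)\mid Y=y).$$
Then
$$\int_\Omega E\,dy\le Ck_i/N.\tag{15}$$

**Case 1: $p\le1/2$.** Let $\tilde h(y)=\mathbb E[a_I\mid Y=y,I\ne i]$ and $\tilde v=\varepsilon\log((1-p_i)/p_i)$. The function $\tilde v$ is convex, and its oscillation on $K$ is at most $\varepsilon\log4$.

The functions $a_j$ with $j\ne i$ are constant. Taking covariances conditionally on $Y=y$ and $I\ne i$, we therefore have
$$\partial_{\mathbf e}\tilde h=\varepsilon^{-1}\operatorname{Cov}(\mathbf e\cdot x_I,a_I),\qquad\partial^2_{\mathbf e}\tilde v=\varepsilon^{-1}\operatorname{Var}(\mathbf e\cdot x_I).$$
The law of total variance and the Cauchy–Schwarz inequality give, on $K$,
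$$(a_i-\tilde h)^2\le4\varepsilon E/p,\qquad(\partial_{\mathbf e}\tilde h)^2\le2E\,\partial_{\mathbf e}^2\tilde v .$$

Consider the segment $y+t\mathbf e$, $|t|\le\ell/12$, where $y\in K'$. By (5) and (14), $\int\partial_{\mathbf e}^2\tilde v\,dt\le C\varepsilon/\ell$. The squared oscillation of $\tilde h$ on this segment is therefore at most $C(\varepsilon/\ell)\int E\,dt$. Since $a_i$ has slope one along the segment,
$$c\ell^3\le\int\big(a_i(y+t\mathbf e)-\tilde h(y)\big)^2dt\le\frac{C\varepsilon}p\int E(y+t\mathbf e)\,dt .$$
Integrate over $y\in K'$ and use (13) and (15). This gives $\ell^2\le C\varepsilon k_i$.

**Case 2: $p>1/2$.** By (13), $c/N\le|K|\le C/N$. Put $w=2dr$, so that $w\le CN^{-1/d}$. There is a unit vector $\mathbf n$ such that $|(y-y_0)\cdot\mathbf n|\le w$ on $K$. We construct thin loops that run along $K$ and return outside it.

*An outside point.* By convexity, $|\Omega\cap\mathbb B(y_0,\ell)|\ge c\ell^d$. For a small constant $c_1$, at least half of this volume satisfies $|(y-y_0)\cdot\mathbf n|\ge c_1\ell$. In that part, choose a point $o$ where $|\bar x(o)-o|$ is at most its average. Since $\mathbb B(y_0,\ell)\subset\mathbb B(y,2\ell)$ for every $y\in K$, we get $|\bar x(o)-o|\le C\inf_K\mathcal M$. Also $|o-b_i|\le C\ell$ by (13). Hence
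$$v(o)\le\nabla v(o)\cdot(o-y_0)\le C\ell R_i .$$

*The loops.* Let $\tau=5w/(c_1\ell)$. If $\tau>1/100$, then $\ell\le CN^{-1/d}$ and we are done. Otherwise, for $y\in K'$, define
$$\Psi_y(t,s)=(1-s)(y+t\mathbf e)+so .$$
Let $\mathcal L_y$ be the image of the boundary of $[-\ell/12,\ell/12]\times[0,\tau]$. It is a closed polygon in $\Omega$ with four sides.

The side $s=0$ lies in $K$, so $p_i\ge p/2$ there. On the side $s=\tau$, we have $|(\Psi_y-y_0)\cdot\mathbf n|\ge4w$. This side lies outside $y_0+3(K-y_0)$, so $p_i\le p/8$ there. The other two sides have length at most $2\tau\ell$ each. Consequently,
$$\Big|\oint_{\mathcal L_y}p_i\,\mathbf e\cdot dl\Big|\ge p\ell\Big(\frac1{12}-\frac1{48}-4\tau\Big)\ge\frac\ell{100}.\tag{16}$$

*Curvature along the sides.* Consider the larger parameter rectangle $|t|\le\ell/6$, $-c_2\tau\le s\le2\tau$. For a small constant $c_2$, (14) shows that its points with $s\le0$ are mapped into $K$. For $s\ge0$, we use convexity and the bound on $v(o)$. Throughout this rectangle,
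$$0\le v\circ\Psi_y\le O:=C\big(\varepsilon+N^{-1/d}R_i\big).$$
If $\chi$ parametrizes a side of $\mathcal L_y$ affinely on $[0,1]$, then (5) gives $\int_0^1(v\circ\chi)''\le CO$.

*Conclusion.* Let $h=\sum_jp_ja_j$. Its gradient is
$$\nabla h(y)=p_i(y)\,\mathbf e+\varepsilon^{-1}\operatorname{Cov}(x_I,a_I(y)\mid Y=y).$$
For every vector $z$, the Cauchy–Schwarz inequality gives $|z\cdot(\nabla h-p_i\mathbf e)|^2\le E\,\nabla^2v[z]$. The integral of $\nabla h$ around $\mathcal L_y$ vanishes. So (16) and a further application of Cauchy–Schwarz imply
$$\ell^2\le CO\sum_{\text{sides }\chi}\int_0^1E\circ\chi .$$
Average over $y\in K'$. For fixed $(t,s)$, the map $y\mapsto\Psi_y(t,s)$ is injective, takes values in $\Omega$, and has Jacobian $(1-s)^d\ge2^{-d}$. By (15) and $|K'|\ge c/N$, we obtain $\ell^2\le COk_i$. ∎

*Proof of Proposition 6.* By (13), $\int_{K_i}p_i\,dy\ge c/N$. Together with (12), this gives
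$$\frac1N\sum_i\big(\inf_{K_i}\mathcal M\big)^2\le C\sum_i\int_{K_i}p_i\mathcal M^2\,dy\le CT .$$
Set $\Lambda=\frac1N\sum_i\ell_i^2$. Again by (13), $T\le B+C\Lambda$. Averaging Lemma 12 over $i$ and applying Cauchy–Schwarz yields
$$\Lambda\le C\varepsilon\bar k+CN^{-2/d}+C\bar kN^{-1/d}\sqrt{\Lambda+B}.$$
The last term is at most $\frac12(\Lambda+B)+C\bar k^2N^{-2/d}$. Rearranging proves the claim. ∎

### D.4 Proof of Theorem 7(ii)

Suppose that $x^*$ minimizes $W_2^2(\nu_x,\mu)$ over a closed ball $U$ centered at $x^*$. Let $x^\varepsilon$ minimize
$$\mathrm{OT}_\varepsilon(\nu_x,\mu)+\tfrac12\|x-x^*\|^2$$
over $U$. Every coupling of $\nu_x$ and $\mu$ has mutual information at most $\log N$, so $0\le\mathrm{OT}_\varepsilon-\frac12W_2^2\le\varepsilon\log N$. It follows that $\|x^\varepsilon-x^*\|^2\le2\varepsilon\log N$. In particular, $x^\varepsilon$ is interior to $U$ for small $\varepsilon$.

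At $x^\varepsilon$, first-order optimality gives $B=\|x^\varepsilon-x^*\|^2$, and second-order optimality gives $k_i\le2$. Apply Proposition 6, whose constant does not depend on $\varepsilon$, and let $\varepsilon\to0$. ∎

## E Convergence of the particle flow

### E.1 Proof of Theorem 8

By Propositions 1 and 2, the objective is analytic, trajectories are bounded, and the descent condition of Appendix A holds. Every trajectory therefore converges to a critical point.

Let $S$ be the time-one map of (2), or one step of (3). It is a diffeomorphism. Its derivative at a critical point is $e^{-H}$ or $\mathrm{Id}-\gamma H$, respectively. A negative eigenvalue of $H$ makes the fixed point unstable. By [12], the initial conditions that converge to such points form a null set. Theorems 4 and 7(i) apply to all other limits. ∎

### E.2 Proof of Theorem 9

We first compare the objective with the transport cost. Comparisons of this order are known [5, 6]. We prove the version that we need, which requires only a second moment bound on the particles.

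**Lemma 13.** *If $\|x\|\le2$, then $|2\mathcal F(x)-T|\le4\varepsilon d\lambda$.*

*Proof.* Partition $\mathbb R^d$ into cubes of side $\sqrt\varepsilon$. Suppose that $\mathbb E|Z|^2\le9$, and let $W$ be the cube containing $Z$. A uniform point of $W$ has second moment at most $16$. Comparing its differential entropy with that of a Gaussian bounds the Shannon entropy of $W$:
$$\operatorname{Ent}(W)\le\frac d2\log\frac{32\pi e}{d\varepsilon}\le2d\lambda-\frac d2 .$$

For $\alpha=\nu_x$ or $\alpha=\mu$, couple $\alpha$ with itself independently within each cube. This gives
$$0\le\mathrm{OT}_\varepsilon(\alpha,\alpha)\le\varepsilon d/2+\varepsilon\operatorname{Ent}(W)\le2\varepsilon d\lambda .$$

Next, $\mathrm{OT}_\varepsilon(\nu_x,\mu)=T/2+\varepsilon\,\mathrm{MI}(I;Y)$, where $\mathrm{MI}$ denotes mutual information. Take $Z=x_I+b_I$. If labels $i$ and $j$ give the same cube $W$, then
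$$\mathrm{KL}(q_{x_i}m\,|\,q_{x_j}m)+\mathrm{KL}(q_{x_j}m\,|\,q_{x_i}m)=\frac{(x_i-x_j)\cdot(b_i-b_j)}\varepsilon\le\frac{|x_i+b_i-x_j-b_j|^2}{4\varepsilon}\le\frac d4 .$$
By convexity of the divergence, $\mathrm{MI}(I;Y\mid W)\le d/4$. Hence
$$0\le\mathrm{MI}(I;Y)\le\operatorname{Ent}(W)+d/4\le2d\lambda .$$
Substituting these bounds in the definition of $\mathcal F$ proves the lemma. ∎

*Proof of Theorem 9.* Let $t_0$ be the first time of the dynamics that is at least $4\lambda$. Then $t_0\le4\lambda+1$.

*Control of the curvature.* The map $x(0)\mapsto x(t_0)$ is injective, and it sends the initial support into $\{\|x\|\le2\}$. That set has volume at most $(8\pi e/d)^{Nd/2}$. Since $\omega_d\ge(4/d)^{d/2}$, a change of variables gives
$$\mathbb E J_{t_0}\le(2\pi e/\rho^2)^{Nd/2}.$$
By Markov's inequality, with probability at least $1-e^{-Nd}$ we have $\log J_{t_0}\le Nd\log(12/\rho)$. On this event, Proposition 2 yields
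$$\int_0^{t_0}\kappa\le6dt_0+2d\log(12/\rho).\tag{17}$$

*Descent to the barrier.* Proposition 3 and the bound $B\le2G+2\varepsilon d$ give $T\le4G+\varepsilon\kappa+4\varepsilon d+\delta$. Set $V=2\mathcal F-6\varepsilon d\lambda-\delta$. By Lemma 13 and $\lambda\ge2$,
$$V\le4G+\varepsilon\kappa,\qquad V(0)\le T(0)\le9 .$$
By Proposition 2, along (2) we have $\dot V\le-V/4+\varepsilon\kappa/4$. Along (3) we have
$$V(t+\gamma)\le(1-\gamma/4)V(t)+\gamma\varepsilon\kappa/4 .$$
Since $\kappa\ge0$, in both cases (17) implies
$$V(t_0)\le9e^{-\lambda}+\frac\varepsilon4\int_0^{t_0}\kappa\le\varepsilon d\Big(7\lambda+\log\frac{12}\rho\Big).$$

The function $V$ is non-increasing, so this bound persists for all $t\ge t_0$. A final application of Lemma 13 gives $W_2^2\le T\le V+10\varepsilon d\lambda+\delta$, which is the stated bound. ∎
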